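# Sharp thresholds for mismatch removal by regularized vector field learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonrigid mismatch removal, $K$ correct matches follow an unknown vector field from a Gaussian reproducing kernel Hilbert space and are hidden among $N-K$ uniform outliers. We determine how small $K$ can be and how many matches must be examined together, with exact leading constants in every dimension. For 2D images and sufficiently small noise, every match can be classified correctly once $K$ exceeds $\frac98(\log N/\log\log N)^2$. Below this value, no method can find even one correct match. Above it, for $K=N^{o(1)}$, the smallest subsets on which a consistency test can work have size asymptotic to $\frac98\big(\log N/(\log K-\log\log N)\big)^2$. Thresholding the regularized least-squares risk attains both limits. The problem is solvable in polynomial time when $K=N^{\Omega(1)}$, whereas statistical query algorithms need superpolynomially many queries in the intermediate range. The main tool is a sharp determinant bound that holds simultaneously for all small subsets of a random point set.

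**Keywords:** Vector field learning; Mismatch removal; Reproducing kernel Hilbert space; Outlier; All-or-nothing transition; Statistical–computational gap

## 1. Introduction

A putative match between two images is a pair $(x,y)$, where $x$ is a position and $y$ is a displacement. Correct matches lie near a smooth vector field, and mismatches do not. Vector field consensus [2] and its sparse version by Ma et al. [1] turn this observation into a model. The field belongs to a reproducing kernel Hilbert space (RKHS) with a Gaussian kernel, inliers carry Gaussian noise, and outliers are uniform. The theory in [1] bounds the risk lost by using few basis functions. It does not say when the mismatches can be removed.

For a parametric model, the starting point is the minimal sample. Four matches determine a homography and a fifth can test it, and this count governs the cost of RANSAC [3]. An RKHS interpolates any finite set of matches with distinct positions, so counting parameters gives no answer. Two basic questions arise. How many of the $N$ matches must be correct? How many matches must be examined jointly before their smoothness is evidence that they are correct?

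We answer both questions asymptotically. The first answer is a polylogarithmic number $K^*$, at which the problem passes from complete failure to exact recovery. The second is a number $d^*$, which plays the role of the minimal sample size. It decreases as the number of inliers grows, because denser inliers form tighter clusters, on which the field has fewer effective degrees of freedom. The main difficulty is to show that no other configuration of inliers is more informative than a cluster.

### 1.1. Related work

Matching methods commonly test pairs [4], triples [5] or spatially close samples [6], and the expected number of accidental agreements has been used to validate rigid models [7]. The closest theory is the connect-the-dots problem [8,9]. For fields $\mathbb R^P\to\mathbb R^D$ in a Hölder ball of order $\alpha$, a graph can pass through order $N^{P/(P+\alpha D)}$ uniform points, and a sufficiently large multiple of this many planted points can be detected efficiently [9]. This gives detection in our model with $N^\kappa$ inliers for any fixed $\kappa>0$, but does not address $K=N^{o(1)}$. Entropy and approximation estimates for the Gaussian RKHS [10,11] suggest the order of magnitude of $K^*$. They do not provide its constant, the converse, or $d^*$.

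Robust polynomial regression [12] treats a majority of inliers. For linear regression with a vanishing inlier fraction, a statistical query lower bound is known in growing dimension [13]. Here the dimension is fixed, and the hardness comes from the function space.

All-or-nothing transitions are known for planted subgraphs [14]. We use the low-degree framework [15] with conditioning [16], and the statistical query model of [17]. Such bounds concern restricted classes of algorithms and do not always predict general hardness [18].

Several proof ideas have earlier sources. Lemma 1 is a sample compression argument [19]. Lemma 3 is a nonconcentration inequality of the type studied by Gressman [20], with explicit dependence on the degree, and Section 4.3 resembles his use of such inequalities. Lemma 4 uses the container principle of Kleitman and Winston [21] and was suggested by Demailly's approximation theorem [22]. The proof of Theorem 2(b) uses the idea of a spread measure [23].

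Our contributions are: (i) the exact all-or-nothing threshold for the number of inliers; (ii) the exact order needed by consistency tests and low-degree statistics; (iii) a statistical–computational gap in fixed dimension; and (iv) a uniform bound on principal minors of random Gaussian kernel matrices.

Section 2 gives the model, the algorithm and the results. Section 3 proves the determinant bounds, and Section 4 applies them to mismatch removal. Section 5 concludes.

## 2. Local consensus algorithm

We first fix the model, then turn the regularized risk into a consistency test and state its optimality.

### 2.1. The model

Fix $P,D\ge1$ and $\beta>0$. Let $\mathcal X=[0,1]^P$, $\mathcal Y=[-1,1]^D$ and $L=\log N$. Let $\mathcal H$ be the RKHS of $\Gamma(x,x')=e^{-\beta\|x-x'\|^2}$. It has the orthonormal basis [24]

$$e_\alpha(x)=\sqrt{(2\beta)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\beta\|x\|^2},\qquad \alpha\in\mathbb N^P .$$

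The field $f$ lies in $\mathcal F=\{f\in\mathcal H^D:\|f\|_{\mathcal H}\le1/2\}$, so $\|f(x)\|\le 1/2$ everywhere.

The inlier set $I$ is a uniformly random $K$-subset of $\{1,\dots,N\}$, and the inputs $x_i$ are independent and uniform on $\mathcal X$. The outputs are generated independently by

$$y_i=f(x_i)+\sigma\xi_i\quad(i\in I),\qquad y_i\sim\mathrm{Unif}(\mathcal Y)\quad(i\notin I),$$

where $\xi_i$ is standard Gaussian. Denote this law by $\mathbb P_f$, and the law with no inliers by $\mathbb P_0$.

We take $\sigma=N^{-t/D}$ with fixed $t\in(1,\infty]$, where $t=\infty$ means $\sigma=0$. This is the natural range for exact removal: for $t<1$, order $N^{1-t}$ uniform points lie within the noise level of the true field.

Lower bounds use the prior $\pi$ under which the components of $f$ are independent centered Gaussian processes with covariance

$$\Gamma^0(x,x')=\theta^2\sum_{|\alpha|\le L}e_\alpha(x)e_\alpha(x'),\qquad\theta=L^{-P}.$$

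Note that $\Gamma^0\preceq\Gamma$. Since $\mathbb E_\pi\|f\|_{\mathcal H}^2=O(L^{-P})$, we have $\pi(\mathcal F)\to1$. Write $\mathbb P_\pi$ for the resulting joint law.

The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. Under $\mathbb P_f$, this is uniform over $f\in\mathcal F$. Constants may depend on $P,D,\beta,t$ and on parameters declared fixed.

### 2.2. The regularized risk as a consistency test

**Definition 1.** A *consensus rule of order $d$* accepts or rejects each set of at most $d$ matches, as a measurable function of the matches in that set. It outputs the union of the accepted sets. A *statistic of order $d$* is a sum of functions in $L^2(\mathbb P_0)$, each depending on at most $d$ matches.

Rules may depend on $N$, $K$ and $\sigma$, and need not be efficiently computable. Statistics of order $d$ include all polynomials of degree $d$ in the data and all vote counts over $d$-tuples.

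Put $s=\min(t,1+1/P)$ and $\delta=N^{-s/D}\ge\sigma$. For a set $S$ of matches, with kernel matrix $\Gamma_S$ and output matrix $Y_S\in\mathbb R^{|S|\times D}$, the representer theorem gives

$$\Phi(S):=\min_{g\in\mathcal H^D}\Big\{\delta^{-2}\sum_{i\in S}\|y_i-g(x_i)\|^2+\|g\|_{\mathcal H}^2\Big\}=\operatorname{tr}\big(Y_S^{\mathsf T}(\Gamma_S+\delta^2\mathbf I)^{-1}Y_S\big).\tag{1}$$

Call $S$ *consistent* if $\Phi(S)\le B:=2dL^2$. Subsets of consistent sets are consistent.

> **Algorithm 1.** Local consensus.
>
> **Input:** the matches, $K$, $t$, and an order $d$.
>
> **Output:** an estimated inlier set.
>
> 1. Set $k=L^P\log L$ and $1/h=\max\{1,\lfloor(K/k)^{1/P}\rfloor\}$.
> 2. Divide $\mathcal X$ into cubes of side $h$, called *cells*.
> 3. Accept every consistent set of $d$ matches whose inputs lie in one cell.
> 4. Return the union of the accepted sets.

*Computational complexity.* Algorithm 1 is a consensus rule of order $d$. By (1), it uses $O(d^3N^d)$ arithmetic operations and kernel evaluations.

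### 2.3. The thresholds

Define

$$c=\frac{s^{P+1}}{(P+1)(s-1)},\qquad K^*=\frac{c}{P!}\Big(\frac{2L}{D\log L}\Big)^P .$$

We always have $c\ge s^P$. If $t\ge1+1/P$, then $c=s^P=(1+1/P)^P$.

**Theorem 1 (Number of inliers).** *Fix $\varepsilon\in(0,1)$.*

*(a) If $K\ge(1+\varepsilon)K^*$, then Algorithm 1 with a suitable order returns exactly $I$ w.h.p.*

*(b) If $K\le(1-\varepsilon)K^*$, then the total variation distance between the laws of the data under $\mathbb P_\pi$ and $\mathbb P_0$ tends to zero. Moreover, for some fixed $\gamma>0$, every estimator that lists at most $N^\gamma$ matches lists no inlier, w.h.p. under $\mathbb P_\pi$.*

The second result concerns the range

$$L^{P-o(1)}\le K\le N^{o(1)}.\tag{2}$$

Put

$$\rho=\frac1P\log K-\frac12\log L,\qquad M=\frac1{P!}\Big(\frac{L}{D\rho}\Big)^P,\qquad d^*=cM .$$

Roughly, $M$ basis functions describe the field on a cell to accuracy $N^{-1/D}$. When $K$ is of order $K^*$, we have $d^*\sim K^*$.

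**Theorem 2 (Order of consistency).** *Assume (2) and fix $\varepsilon\in(0,1)$.*

*(a) If $d=\lceil(1+\varepsilon)d^*\rceil\le K$, then Algorithm 1 returns exactly $I$ w.h.p. There is also a statistic $T\ge0$ of order $d$ such that $\mathbb E_0T^2\to0$, while $T\ge1$ w.h.p. under $\mathbb P_f$.*

*(b) If $d\le(1-\varepsilon)d^*$, then, for some fixed $\gamma>0$, every consensus rule of order $d$ outputs either no inlier or more than $N^\gamma$ matches, w.h.p. under $\mathbb P_\pi$.*

*(c) If $d\le(1-\varepsilon)d^*$, there is an event $G$ with $\mathbb P_\pi(G)\to1$ such that, uniformly over statistics $T$ of order $d$,*

$$|\mathbb E_\pi[T\mid G]-\mathbb E_0T|\le o(1)\sqrt{\operatorname{Var}_0T}.$$

Since $K=N^{o(1)}$, part (b) says that precision tends to zero. Part (c) excludes a statistic like the one in (a).

For the last result, let $\mu_0$ and $\nu_f$ be the laws of one outlier and one inlier, and put $\mu_f=(1-K/N)\mu_0+(K/N)\nu_f$. A *statistical query* is a function $\varphi$ of one match with values in $[0,1]$. The oracle $\mathrm{VSTAT}(N)$ of [17] may return any value within $\max\{1/N,\sqrt{p_f(1-p_f)/N}\}$ of $p_f=\int\varphi\,d\mu_f$. This models methods that iterate averages over the matches, such as EM or gradient descent with a robust loss.

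**Theorem 3 (Computation).**

*(a) Fix $\kappa\in(0,1)$. If $K\ge N^\kappa$, then Algorithm 1 with a constant order $d=O(\kappa^{-P})$ returns exactly $I$ w.h.p.*

*(b) Assume (2). For some fixed $\gamma>0$ and every algorithm making at most $N^{\gamma d^*}$ adaptive queries, w.h.p. over $f\sim\pi$ the oracle may answer every query by its mean under $\mu_0$.*

In (b), $d^*\to\infty$, and the answers carry no information about $f$. Table 1 summarizes the case of 2D images.

**Table 1.** The three regimes for $P=D=2$ and $t\ge3/2$, where $K^*=\frac98(L/\log L)^2$.

| Number of inliers | Recovery | Order needed |
|---|---|---|
| $K\le(1-\varepsilon)K^*$ | no inlier can be found | no order suffices |
| $(1+\varepsilon)K^*\le K\le N^{o(1)}$ | exact, in quasi-polynomial time | $(\frac98+o(1))\big(L/\log(K/L)\big)^2$ |
| $K\ge N^\kappa$ | exact, in polynomial time | $O(\kappa^{-2})$ |

## 3. Bounds of kernel determinants

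The chance that outliers pass the test (1) is governed by a kernel determinant. We bound this determinant from above on a cell, and from below on all small subsets of the inliers.

Throughout this section we assume (2), and $Z$ is a set of $K$ independent uniform points of $\mathcal X$. The definitions give $M\to\infty$, $\rho=o(L)$, $\log K+\log L=O(\rho)$, and

$$\log\frac KM+\frac P2\log L=(1+o(1))P\rho,\qquad \log\frac1h+\frac12\log L=(1+o(1))\rho.\tag{3}$$

### 3.1. Polynomials and the Gaussian kernel

Let $\Pi_n$ be the polynomials of total degree at most $n$, and let $b_n=\binom{n+P}{P}$ be its dimension. For fixed $\lambda>0$, put $n_\lambda=\lfloor\lambda L/(D\rho)\rfloor$. Then $b_{n_\lambda}\sim\lambda^PM$ and $C^{n_\lambda}=N^{o(1)}$ for every constant $C$.

Write $\|p\|_Q=\sup_Q|p|$. For a cube $Q$ of side $r$, a point $x_0\in Q$ and a nonzero $p\in\Pi_n$ with $n\ge1$, we have

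$$|\{x\in Q:|p(x)|\le\tau\|p\|_Q\}|\le4P\tau^{1/n}|Q|,\tag{4}$$

$$\sum_\alpha r^{|\alpha|}\,|\partial^\alpha p(x_0)|/\alpha!\le C^n\|p\|_Q.\tag{5}$$

The first is the Remez inequality of Brudnyi and Ganzburg [25]. The second follows from Bernstein's growth bound in each variable and Cauchy's estimates.

By the reproducing property, a $j$-th directional derivative of $g\in\mathcal H$ is at most $((2\beta)^j(2j-1)!!)^{1/2}\|g\|_{\mathcal H}$. Its Taylor polynomial $\mathcal T_ng$ at a corner of $Q$ therefore satisfies

$$\|g-\mathcal T_ng\|_Q\le\big(Cr/\sqrt{n+1}\big)^{n+1}\|g\|_{\mathcal H}.\tag{6}$$

If $Q$ is a cell and $n=n_\lambda$, then by (3) the factor on the right is $N^{-\lambda/D+o(1)}$.

For a set $A$ of $b=b_n$ points, let $V(A)=\det(x^\alpha)_{x\in A,|\alpha|\le n}$. Almost surely these determinants are nonzero for all $A\subset Z$. The Lagrange polynomials $\ell_1,\dots,\ell_b\in\Pi_n$ of $A$ sum to one. The value $\ell_i(z)$ is the factor by which $V$ changes when the $i$-th point is replaced by $z$.

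For $n\le L$, we have $\alpha!\le L^{|\alpha|}$ whenever $|\alpha|\le n$. Since $\sum_{|\alpha|\le n}\alpha_i=bn/(P+1)$ for each $i$, the Cauchy–Binet formula gives

$$\det\Gamma^0_A\ge(\theta e^{-\beta P})^{2b}\,(CL)^{-Pbn/(P+1)}\,V(A)^2.\tag{7}$$

### 3.2. Interpolation on subsets of random points

**Lemma 1.** *Take $k'$ independent uniform points of a cube $Q$, and let $n\ge1$ and $m>b_n$. The probability that $\max_S|p|<\tau\|p\|_Q$ for some $m$-subset $S$ and some $p\in\Pi_n$ is at most*

$$\binom{k'}{m}4^m\big(4P\tau^{1/n}\big)^{m-b_n}.$$

**Proof.** Almost surely $\{p:\max_S|p|\le1\}$ is a bounded polytope, and $\|\cdot\|_Q$ attains its maximum on it at a vertex $p$. On the stated event, $\|p\|_Q>1/\tau$. A vertex is determined by $b_n$ points of $S$ and $b_n$ signs, which gives at most $4^m$ choices. Given these, the other $m-b_n$ points are independent and must lie in $\{|p|\le1\}$. Apply (4). ∎

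**Lemma 2.** *W.h.p., for every $S\subset Z$ and $x\in S$ there is a polynomial $p$ with $p(x)=1$, $p=0$ on $S\setminus\{x\}$, and*

$$\deg p\le C|S|^{1/P},\qquad\|p\|_{\mathcal X}\le K^{C|S|^{1/P}}.$$

**Proof.** Apply Lemma 1 for every $n\ge1$ with $m=2b_n$ and $\tau=K^{-4n}$. The total failure probability is at most $\sum_n(64P/K^2)^{b_n}=o(1)$. W.h.p. the first coordinates of the points are also $K^{-3}$-separated.

We construct $p$ as a product. Let $R\subset S\setminus\{x\}$ be the points that are not yet zeros. If $|R|\ge2(P+1)$, take the largest $n$ with $2b_n\le|R|$. Then $n\le C|R|^{1/P}$ and $b_n-1\ge|R|/(4P+4)$.

Among the $b_n$-subsets of $R\cup\{x\}$ containing $x$, choose one maximizing $|V|$. The Lagrange polynomials of its other points are bounded by one on $R$. The Lagrange polynomial of $x$ is therefore bounded by $b_n$ on $R$, and by $b_nK^{4n}\le K^{5n}$ on $\mathcal X$. Use it as the next factor. It vanishes at $b_n-1$ points of $R$.

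The sizes of $R$ decrease geometrically, so the degrees sum to $O(|S|^{1/P})$. Each of the boundedly many remaining points is handled by a linear factor of norm at most $K^3$. ∎

### 3.3. From sample points to volume

Lemma 2 loses a constant in the exponent. The next two lemmas recover it.

**Lemma 3.** *For every $\eta>0$ there is $c_\eta>0$ such that, for all Borel $E\subset\mathcal X$ of positive volume and all $n\ge1$,*

$$\sup_{A\subset E,\ |A|=b_n}|V(A)|\ge\big(c_\eta|E|^{1+\eta}\big)^{nb_n/(P+1)}.$$

**Proof.** We claim that there are $r_1,\dots,r_P>0$ with $\prod r_i\ge c_\eta|E|^{1+\eta}$ such that $\sup_E|p|\ge\prod r_i^{\alpha_i}$ whenever the lexicographically leading term of $p$ is $x^\alpha$, with coefficient one.

For $P=1$, take $r_1=|E|/4$. The claim is Pólya's inequality that a monic polynomial of degree $j$ satisfies $\sup_E|p|\ge(|E|/4)^j$.

For $P>1$, let $E_r$ be the set of $x'=(x_2,\dots,x_P)$ over which the fiber of $E$ has length at least $r$. Since $\int_{|E|/2}^1|E_r|\,dr\ge|E|/2$, some $r\le1$ satisfies

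$$r|E_r|\ge\frac{|E|}{4\log(2/|E|)}.$$

Put $r_1=r/4$, and obtain $r_2,\dots,r_P$ by induction for $E_r$ with $\eta/2$. Their product is at least a constant times $(r|E_r|)^{1+\eta/2}$, as required. Write $p=x_1^{\alpha_1}p'(x')$ plus terms of lower degree in $x_1$. Applying the induction hypothesis to $p'$ and Pólya's inequality on the fibers proves the claim.

Now list the monomials of $\Pi_n$ in increasing lexicographic order, and let $V_j$ be the determinant formed by the first $j$ monomials and $j$ points. As a function of the last point, $V_j/V_{j-1}$ has the $j$-th monomial as its leading term. Choosing the points successively gives $\sup|V|\ge\prod_\alpha\prod_ir_i^{\alpha_i}=(\prod_ir_i)^{nb_n/(P+1)}$. ∎

A fixed set needs volume about $M/K$ to capture order $M$ sample points. We need this for sets that are themselves determined by order $M$ sample points, where a direct union bound is too costly. Write $\ell_A=\max_i|\ell_i|$.

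**Lemma 4.** *Fix $\lambda,a,\eta>0$, and put $n=n_\lambda$ and $b=b_n$. W.h.p. the following holds for every $b$-subset $A\subset Z$. If $\|\ell_A\|_{\mathcal X}\le N^a$, and $\ell_A\le1$ at $\eta M$ or more points of $Z\setminus A$, then*

$$E_A=\{x\in\mathcal X:\ell_A(x)\le N^{3\eta}\}$$

*has volume at least $e^{-\eta\rho}M/K$.*

**Proof.** Fix a small $\gamma>0$. Put $m=\lceil\gamma L/\rho\rceil$ and $j=\lceil\eta M/2\rceil$. Divide $\mathcal X$ into cubes of side $r=1/\lceil e^{(a+1)\rho/\gamma}\rceil$. Call a cube $Q$ *low* for $A$ if $\|\ell_A\|_Q\le N^\eta$. We consider only sets $A$ with $\|\ell_A\|_{\mathcal X}\le N^a$.

*Step 1: many of the captured points lie in low cubes.* If $Q$ is not low, some $\ell_i$ has $\|\ell_i\|_Q>N^\eta$. By (5) on $\mathcal X$, its Taylor polynomial of degree $m$ at a corner of $Q$ differs from it on $Q$ by at most $r^mC^nN^a\le1$. Applying (4) to that Taylor polynomial gives

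$$\frac{|Q\cap\{\ell_A\le1\}|}{|Q|}\le4P\Big(\frac2{N^\eta-1}\Big)^{1/m}\le e^{-\eta\rho/(2\gamma)}.$$

Given $A$, the other sample points are independent. The probability that some $A$ has $j$ further points with $\ell_A\le1$ outside its low cubes is thus at most $K^{b+j}e^{-j\eta\rho/(2\gamma)}$. Since $b=O(M)$ and $\log K=O(\rho)$, this tends to zero if $\gamma$ is small enough. Hence, w.h.p., the low cubes of every $A$ satisfying the hypotheses contain at least $j$ sample points.

*Step 2: boundedly many cubes determine a set containing all low cubes.* For a collection $\mathcal Q$ of cubes, define a positive definite quadratic form on $\Pi_{2n}$ by

$$q_{\mathcal Q}(g)=N^{-2a}\int_{\mathcal X}g^2+\sum_{Q\in\mathcal Q}\frac1{|Q|}\int_Qg^2 .$$

Let $W(\mathcal Q)$ be the union of the cubes $Q$ such that $\|p\|_Q^2\le N^{2\eta}q_{\mathcal Q}(p)$ for all $p\in\Pi_n$.

Suppose that this fails for a cube $Q$ and a polynomial $p$. Put $m'=\lfloor\gamma'L/\rho\rfloor$, where the constant $\gamma'>0$ is so small that $m'\le n$ and $(C/r)^{m'}\le N^{\eta/4}$. By (5), every $u\in\Pi_{m'}$ satisfies $\|u\|_{\mathcal X}\le N^{\eta/4}\|u\|_Q$. By (4), on at least half of $Q$ both $|p|\ge(16P)^{-n}\|p\|_Q$ and $|u|\ge(16P)^{-n}\|u\|_Q$. Therefore

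$$\frac1{|Q|}\int_Q(pu)^2\ge N^{3\eta/2-o(1)}q_{\mathcal Q}(p)\|u\|_{\mathcal X}^2\ge N^\eta q_{\mathcal Q}(pu).$$

The space $p\,\Pi_{m'}$ has dimension $b_{m'}=\Omega(M)$. By the min–max principle, adding $Q$ to $\mathcal Q$ multiplies $\det q_{\mathcal Q}$ by at least $N^{\eta b_{m'}}$.

On the other hand, (4) gives $\|g\|_{\mathcal X}^2\le C^n\int_{\mathcal X}g^2$ on $\Pi_{2n}$, so $q_{\mathcal Q}\le(1+|\mathcal Q|)N^{2a+o(1)}q_\varnothing$. If a fixed number $J$ of such additions can be made, starting from $\varnothing$, then $J\eta b_{m'}\le(2a+o(1))b_{2n}$. Since $b_{2n}=O(M)$, this is impossible for a sufficiently large constant $J$.

Starting from $\varnothing$, keep adding low cubes that are not in $W(\mathcal Q)$. We stop with fewer than $J$ low cubes, and $W(\mathcal Q)$ then contains every low cube. Also $q_{\mathcal Q}(\ell_i)\le1+JN^{2\eta}$ for all $i$, so $W(\mathcal Q)\subset E_A$.

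*Step 3: a union bound.* The family $\{W(\mathcal Q):|\mathcal Q|<J\}$ is deterministic and has $e^{O(\rho)}$ members. A member of volume less than $e^{-\eta\rho}M/K$ contains $j$ sample points with probability at most

$$(2e^{1-\eta\rho}/\eta)^j=e^{-\Omega(\rho M)}.$$

Since $M\to\infty$, w.h.p. no such member does. Steps 1 and 2 now give the lemma. ∎

### 3.4. The determinant bound

For a positive definite matrix $H$, define $\Lambda(H)$ by $(\det H)^{-D/2}=N^{\Lambda(H)}$. Larger matrices have smaller $\Lambda$. Put

$$\Psi(u)=\int_0^u\min(w^{1/P},s)\,dw,\qquad\psi(u)=\Psi(u)-u.$$

The function $\psi$ is convex. It vanishes at $0$ and $c$, is negative between them, and is positive beyond $c$.

**Proposition 1.** *(a) Uniformly over sets $S$ in one cell with $|S|\le2cM$,*

$$\Lambda(\Gamma_S+\delta^2\mathbf I)\ge M\Psi(|S|/M)-o(M).\tag{8}$$

*(b) There is a constant $C_0$ such that, for every fixed $\eta>0$, w.h.p. all $S\subset Z$ with $|S|\le2cM$ satisfy*

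$$\Lambda(\Gamma^0_S)\le C_0|S|(|S|/M)^{1/P},\tag{9}$$

$$\Lambda(\Gamma^0_S)\le M\Psi(|S|/M)+\eta M\quad\text{if }|S|\le s^PM,\tag{10}$$

$$\Lambda(\Gamma^0_S+\delta^2\mathbf I)\le M\Psi(|S|/M)+\eta M.\tag{11}$$

We call a point set *$\eta$-regular* if all its subsets of size at most $2cM$ satisfy (9)–(11). This property passes to subsets.

**Proof.** (a) By (6), the evaluation map $\mathcal H\to\mathbb R^S$ is within $N^{-\lambda/D+o(1)}$ in operator norm of a map of rank at most $b_{n_\lambda}$. Hence the eigenvalues of $\Gamma_S$ after the $b_{n_\lambda}$ largest are at most $N^{-2\lambda/D+o(1)}$. All its eigenvalues are at most $|S|=N^{o(1)}$. Using a finite grid of values of $\lambda$, and then refining the grid, gives (8) as a Riemann sum.

(b) The ratio $\det\Gamma^0_S/\det\Gamma^0_{S\setminus\{x\}}$ is the squared distance from the vector $(\theta e_\alpha(x))_{|\alpha|\le L}$ to the span of the corresponding vectors of $S\setminus\{x\}$. It is therefore at least $\theta^2g(x)^2/\|g\|_{\mathcal H}^2$, where $g=e^{-\beta\|\cdot\|^2}p$ and $p$ comes from Lemma 2. Here $\deg p=o(L)$, and (5) gives $\|g\|_{\mathcal H}^2\le(CL)^{\deg p}\|p\|_{\mathcal X}^2$. The ratio is thus at least $\exp(-C\rho|S|^{1/P})$, that is,

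$$\Lambda(\Gamma^0_S)-\Lambda(\Gamma^0_{S\setminus\{x\}})\le C_0(|S|/M)^{1/P}.\tag{12}$$

This proves (9).

For (10), fix a small $\zeta>0$. The constants in $O(\zeta)$ below do not depend on $\zeta$. Sets with $|S|<4\zeta M$ have $\Lambda(\Gamma^0_S)\le O(\zeta)M$ by (9). For any other $S$, take the largest $\lambda$ with $\lambda^P\in\{\zeta,2\zeta,\dots\}$ and $(\lambda^P+2\zeta)M\le|S|$. Only finitely many $\lambda$ occur. With $n=n_\lambda$ and $b=b_n$, we have $\zeta M\le|S|-b\le4\zeta M$.

Choose a $b$-subset $A\subset S$ maximizing $|V|$, so that $\ell_A\le1$ on $S$. Apply Lemma 1 with $m=b+\lceil\zeta M\rceil$ and $\tau=N^{-a}$. For a large constant $a$, its failure probability is at most

$$(4K)^m\big(4Pe^{-aD\rho/\lambda}\big)^{\zeta M}=o(1).$$

So, w.h.p. and for all such $S$ at once, $\|\ell_A\|_{\mathcal X}\le N^a$. Lemma 4, with $\zeta$ in place of $\eta$, gives $|E_A|\ge e^{-\zeta\rho}M/K$.

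Every $A'=\{z_1,\dots,z_b\}\subset E_A$ satisfies

$$|V(A')|=|V(A)|\,|\det(\ell_i(z_j))|\le|V(A)|\,(bN^{3\zeta})^b.$$

Comparing with Lemma 3 and using $n\rho=O(L)$, we obtain

$$-\log|V(A)|\le\frac{bn}{P+1}\log\frac KM+O(\zeta)ML .$$

By (7) and (3),

$$\Lambda(\Gamma^0_A)\le\frac DL\cdot\frac{P}{P+1}\,bn\rho+O(\zeta)M=\frac P{P+1}\lambda^{P+1}M+O(\zeta)M .$$

By (12), restoring the points of $S\setminus A$ adds at most $O(\zeta)M$. Since $\Psi(u)=\frac P{P+1}u^{1+1/P}$ for $u\le s^P$, a small $\zeta$ gives (10).

Finally, adding a point multiplies $\det(\Gamma^0_S+\delta^2\mathbf I)$ by at least $\delta^2$, and so increases $\Lambda$ by at most $s$. Applying (10) with $\eta/2$ to a subset of size $\min(|S|,\lfloor s^PM\rfloor)$ gives (11). ∎

## 4. Application to mismatch removal

We first analyze Algorithm 1, and then prove the lower bounds.

### 4.1. Exact removal

Write $\Lambda_S=\Lambda(\Gamma_S+\delta^2\mathbf I)$, with $\Lambda_\varnothing=0$.

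**Lemma 5.** *Let $S$ be the disjoint union of $A$ and a set $U$ of outliers. Given all inputs and the outputs in $A$, the probability that $S$ is consistent is at most $B^{D|U|/2}N^{-(\Lambda_S-\Lambda_A)}$.*

**Proof.** List $A$ first. Cholesky factorization in (1) gives $\Phi(S)=\sum_i\|y_i-m_i\|^2/v_i$. Here $m_i$ depends only on the inputs and earlier outputs, $v_i$ depends only on the inputs, and $\prod_{i\in U}v_i^{D/2}=N^{-(\Lambda_S-\Lambda_A)}$. Each outlier must satisfy $\|y_i-m_i\|\le\sqrt{Bv_i}$, which has conditional probability at most $(Bv_i)^{D/2}$. ∎

**Proof of Theorem 2(a).** If there is one cell, it contains $K$ inliers, with $d\le K\le2^Pk$. Otherwise, Chernoff's bound shows that w.h.p. every cell contains between $k/2\ge d$ and $2^{P+1}k$ inliers. W.h.p. all $\|\xi_i\|\le L$, and then taking $g=f$ in (1) shows that every $d$-set of inliers is consistent. Thus all inliers are returned.

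Put

$$u=(1+\varepsilon)c,\qquad\lambda=(1+s)/2,\qquad\zeta=(c-\lambda^P)/3>0,$$

and fix $0<\eta<\zeta\psi(u)/u$. W.h.p. the inlier inputs are $\eta$-regular. We exclude accepted sets $S=A\cup U$, where $A$ consists of inliers and $U\ne\varnothing$ of outliers.

*Sets with many outliers.* Condition on $I$ and the inputs. There are at most $K^dN^j$ sets with $|U|=j$, and $K^dB^{Dd/2}=N^{o(M)}$. By Lemma 5, (8), (11) and $\Gamma\succeq\Gamma^0$, the expected number accepted is at most

$$N^{-M[\psi(u)-\psi((d-j)/M)-\eta-o(1)]}.$$

Convexity gives $\psi(u)-\psi(u-w)\ge w\psi(u)/u$ for $0\le w\le u$. The sum over $j\ge\zeta M$ therefore tends to zero.

*Sets with few outliers.* If $|U|<\zeta M$, then $|A|\ge m:=b_{n_\lambda}+\lceil\zeta M\rceil$. Fix $0<\gamma<(\lambda-1)/(2D)$. Conditionally on the cell counts, apply Lemma 1 to the inliers of each cell with $\tau=N^{-\gamma}$. Since $k/M=O(\rho^{P+1})$, the binomial factor is $e^{o(\rho M)}$, and the failure probability is $e^{-\Omega(\rho M)}$. There are at most $K=e^{O(\rho)}$ cells. So w.h.p., for every cell $Q$ and every such $A$ in it,

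$$\|p\|_Q\le N^\gamma\max_A|p|\qquad\text{for all }p\in\Pi_{n_\lambda}.\tag{13}$$

Suppose $S$ is accepted, and let $g$ be the minimizer in (1). Then $\|g-f\|_{\mathcal H}\le2\sqrt B$, and $\|g(x_i)-f(x_i)\|\le2\delta\sqrt B$ on $A$. Apply (6) to each component of $g-f$, and (13) to its Taylor polynomial. Since $\lambda<s$, we get $\|g-f\|_Q\le N^{-\lambda/D+\gamma+o(1)}$. Each $i\in U$ then satisfies

$$\|y_i-f(x_i)\|\le N^{-\lambda/D+2\gamma}.$$

The probability that any outlier satisfies this is at most $N^{1-\lambda+2D\gamma}\to0$. Exact recovery follows.

*The statistic.* Let $T$ count the accepted sets whose inputs are $\eta$-regular. Then $T\ge1$ w.h.p. under $\mathbb P_f$. Lemma 5 and (8) give $\mathbb E_0T\le N^{-M(\psi(u)-o(1))}$.

Under $\mathbb P_0$, condition on all inputs and on the outputs of a counted set $S$. Apply Lemma 5 to each $d$-set $S'$ in a cell, with $A=S\cap S'$. The conditional expectation of $T$ is at most

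$$\sum_{A\subset S}N^{-M[\psi(u)-\psi(|A|/M)-\eta-o(1)]}\le N^{M(\eta+o(1))}.$$

Since $\eta<\psi(u)$, it follows that $\mathbb E_0T^2\to0$. ∎

**Proof of Theorem 3(a).** Now $h\le N^{-\kappa/P+o(1)}$. For $n=\lceil2P/\kappa\rceil$, the factor in (6) on a cell is at most $N^{-2}\le\delta$. Keep $\lambda$ and $\gamma$ as above. Choose an integer $a$ with $s(a-1)>a$ and $\gamma(a-1)\ge2$, and put $d=2ab_n$. As before, all inliers are returned.

The eigenvalue argument for (8) gives $\Lambda_U\ge s(a-1)b_n-o(1)$ for any $ab_n$ points in a cell. By Lemma 5, w.h.p. no $ab_n$ outliers in a cell are consistent. Every accepted set therefore contains at least $ab_n$ inliers.

Lemma 1 with $m=ab_n$ gives (13) for $\Pi_n$. Since $b_n\ge n$, its failure probability is at most $N^{-2+o(1)}$ per cell. The argument following (13) then excludes all outliers. ∎

**Proof of Theorem 1(a).** Choose the order that minimizes the worst-case failure probability. It suffices to consider subsequences on which $\log K/L$ converges. If the limit is positive, use Theorem 3(a). If it is zero, then $d^*\le(1+o(1))K^*$, and Theorem 2(a) applies with $\varepsilon/2$. ∎

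### 4.2. Impossibility below the thresholds

Assume (2) and $d\le(1-\varepsilon)cM$. Under $\mathbb P_\pi$, given the inputs, the $D$ output coordinates of a set $S$ of inliers are independent Gaussian vectors with covariance $\Sigma_S=\Gamma^0_S+\sigma^2\mathbf I$.

There are constants $\eta,\omega\in(0,1)$ such that $\eta$-regularity implies

$$\Lambda(\Sigma_S)\le(1-\omega)|S|\qquad(|S|\le d).$$

Indeed, for $|S|\le(2C_0)^{-P}M$, (9) gives the bound $|S|/2$. On the remaining range, $\Psi(u)/u$ is at most a constant smaller than one. There we use (11) if $\sigma=\delta$. Otherwise $c=s^P$, and we use (10). In both cases a small $\eta$ suffices.

Let $G$ be the event that the inlier inputs are $\eta$-regular and all inlier outputs lie in $\mathcal Y$. Then $\mathbb P_\pi(G)\to1$. Bounding the Gaussian density by its maximum gives, for any specified $j\le d$ inliers and any measurable set $E$,

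$$\mathbb P_\pi\big(G,\ \text{their tuple of matches lies in }E\mid I\big)\le N^{(1-\omega)j}\,\mu_0^{\otimes j}(E).\tag{14}$$

**Proof of Theorem 2(b).** Let $\hat I$ be the output. Choose a uniformly random set $O'$ of $N'=\lceil N^{1-\omega/2}\rceil$ outlier indices, and let $O''$ be the remaining outliers. Then

$$\mathbb P\big(|\hat I|\le N^{\omega/4},\ \hat I\cap O'\ne\varnothing\big)\le\frac{N^{\omega/4}N'}{N-K}\to0.\tag{15}$$

Condition on the three index sets and on the matches in $O''$. Call a nonempty set of further matches *completing* if its union with some subset of $O''$ is accepted. If $\hat I$ meets $I$ but not $O'$, then the inliers contain a completing set and $O'$ does not. We show that, together with $G$, this has conditional probability $o(1)$, uniformly in the conditioning.

There is nothing to prove if the event "$G$ holds and the inliers contain a completing set" has probability at most $1/L$. Otherwise, for some $1\le j\le d$, it holds with a completing set of size $j$ with probability at least $1/(dL)$. Condition on that event, choose such a set, and order it uniformly at random.

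The resulting law is carried by completing tuples. By (14) and a union bound over ordered tuples of inliers, it has a symmetric density $g$ with respect to $\mu_0^{\otimes j}$. Its marginal on $i$ coordinates satisfies

$$g_i\le dL\,K^iN^{(1-\omega)i}\qquad(1\le i\le j).$$

Let $\bar g$ be the average of $g$ over the $j$-subsets of $O'$, so that $\mathbb E\bar g=1$. Two random $j$-subsets share $i$ indices with probability at most $(d^2/N')^i$. In that case the expected product of their values is $\int g_i^2\le\sup g_i$. Hence

$$\operatorname{Var}\bar g\le dL\sum_{i\ge1}\big(d^2KN^{-\omega/2}\big)^i\to0 .$$

So $\bar g>0$ w.h.p., and $O'$ contains a completing set. Together with (15), this proves the claim with $\gamma=\omega/4$. ∎

**Proof of Theorem 2(c).** Let $R^I$ be the density, with respect to $\mathbb P_0$, of the data under the measure $\mathbb P_\pi(\,\cdot\cap G\mid I)$. Let $R$ be its average over $I$.

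Use the orthogonal Hoeffding decomposition $R^I=\sum_SR^I_S$ in $L^2(\mathbb P_0)$. The component $R^I_S$ vanishes unless $S\subset I$. It is an orthogonal projection of the conditional expectation of $R^I$ given the matches in $S$. That conditional expectation is nonnegative, has mean at most one, and is bounded by (14). Thus $\|R^I_S\|_2^2\le N^{(1-\omega)|S|}$ for $|S|\le d$.

Since $\mathbb P(S\subset I)\le(K/N)^{|S|}$, the triangle inequality gives

$$\sum_{1\le|S|\le d}\|R_S\|_2^2\le\sum_{j\ge1}N^j\Big(\frac KN\Big)^{2j}N^{(1-\omega)j}=\sum_{j\ge1}\big(K^2N^{-\omega}\big)^j\to0.\tag{16}$$

For a statistic $T$ of order $d$, the function $T-\mathbb E_0T$ has components only for $1\le|S|\le d$. Apply the Cauchy–Schwarz inequality to $\mathbb E_0[(T-\mathbb E_0T)R]$, and divide by $\mathbb P_\pi(G)$. ∎

**Proof of Theorem 1(b).** Define $\rho$ and $M$ using $K'=\lfloor(1-\varepsilon)K^*\rfloor$ in place of $K$. Then $K'\le(1-\varepsilon/2)cM$ for large $N$. The inlier inputs can be extended to $K'$ independent uniform points, so they are regular w.h.p. Hence (14) and (16) hold with $d=K$.

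The function $R$ has no components with $|S|>K$. Thus $\operatorname{Var}_0R\to0$ and $\mathbb E_0R=\mathbb P_\pi(G)\to1$, which proves the total variation statement.

Let $R^{(i)}$ be the average of $R^I$ over $I\ni i$. Grouping its components by $j=|S\setminus\{i\}|$ gives

$$\|R^{(i)}\|_2^2\le\sum_{j\ge0}2N^j(K/N)^{2j}N^{(1-\omega)(j+1)}\le4N^{1-\omega}.$$

If $|\hat I|\le N^{\omega/2}$ always, then Cauchy–Schwarz over the index and the data gives

$$\mathbb P_\pi(\hat I\cap I\ne\varnothing,\ G)\le\frac KN\sum_i\mathbb E_0\big[\mathbf 1_{i\in\hat I}R^{(i)}\big]\le\frac KN\sqrt{N^{\omega/2}\cdot4N^{2-\omega}}=2KN^{-\omega/4}\to0.\qquad∎$$

### 4.3. Statistical queries

**Proof of Theorem 3(b).** Fix a query $\varphi$ and put $p=\int\varphi\,d\mu_0$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $p\le1/2$. For large $N$ we have $p/2\le p_f\le3/4$. The oracle's tolerance is therefore at least $\tau=\max\{1/N,\sqrt{p/(8N)}\}$, and $Kp/N\le\tau$.

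The answer $p$ is thus valid unless $\int\varphi\,d\nu_f>v:=N\tau/K$. Note that $v\ge1/K$ and $p/v\le2K/\sqrt N$. Let $\mathcal F_\varphi$ be the set of $f\in\mathcal F$ with $\int\varphi\,d\nu_f>v$.

Set $\varphi$ to zero for outputs outside $\mathcal Y$, and let $w_f(x)=\mathbb E_\xi\varphi(x,f(x)+\sigma\xi)\in[0,1]$. For $f\in\mathcal F$, an inlier output leaves $\mathcal Y$ with probability at most $1/(4K)$. Hence $\int w_f\ge3v/4$ on $\mathcal F_\varphi$.

Take $n=n_\lambda$ and $b=b_n$ for a small fixed $\lambda$. In the notation of Lemma 3, $V_j/V_{j-1}$ is a polynomial of degree at most $n$ in the last point, with one coefficient equal to one. By (5) and (4), its modulus is at least $(CK)^{-n}$ outside a set of volume $1/(4K)$. Let $E=\{|V|\ge(CK)^{-nb}\}\subset\mathcal X^b$. Choosing the points successively gives

$$\int_E\prod_{i=1}^bw_f(x_i)\,dx\ge(v/2)^b\qquad(f\in\mathcal F_\varphi).$$

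By (7), for inputs in $E$ the joint density of the $b$ outputs under $\pi$ is at most $e^{Cbn\rho}$. This is at most $N^{b/5}$ if $\lambda$ is small. The $\pi$-expectation of the integral above is therefore at most $N^{b/5}(2^Dp)^b$. By Markov's inequality,

$$\pi(\mathcal F_\varphi)\le\big(2^{D+1}N^{1/5}p/v\big)^b\le N^{-b/4}.$$

Fix the algorithm's random choices and run it with the $\mu_0$-means as answers. Its queries then do not depend on $f$. If there are at most $N^{b/8}$ of them, all the answers are valid outside a set of fields of prior probability at most $N^{-b/8}+1-\pi(\mathcal F)=o(1)$. Since $b=\Omega(d^*)$, the theorem follows. ∎

## 5. Conclusion

We have determined two limits of mismatch removal in the vector field consensus model: the number of inliers needed and the number of matches that a consistency test must examine. At both limits the transition is from vanishing precision to exact recovery, and the regularized least-squares risk attains both. A statistical–computational gap appears even for 2D images.

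The results are asymptotic, and their lower-order terms decay slowly, so the constants are not predictions for a particular image pair. The computational lower bounds hold for the stated classes of algorithms, and we do not claim that the constant in the running-time exponent of Algorithm 1 is optimal. Two questions remain: (i) the corresponding constants for divergence-free and curl-free kernels, and (ii) whether hardness for $K=N^{o(1)}$ follows from a standard complexity assumption.
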